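# The Continuum Limit of Radial Network Reconfiguration: an Optimal Transport Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the large-scale behaviour of minimum-loss radial reconfiguration of a distribution network, optimized jointly with the transmission flows that feed it. The $n$ consumers are placed at random and joined to nearby consumers, with degrees growing faster than $\log n$, the order needed for connectivity. For substations of positive size, we prove that the optimal value converges almost surely to that of a convex problem. This limit is the supremum, over an explicit class of assignment costs, of a combined semi-discrete optimal transport (SDOT) and minimum-cost flow (MCF) problem. The class is described by a Hamilton–Jacobi inequality for potentials that are superadditive in the load. The proof yields a linear-time randomized algorithm that comes within any fixed tolerance of the optimum. For point substations we find the limit in closed form. It shows that assigning consumers by geodesic distance can lose a factor approaching the number of substations, and that one extra quadratic arc per substation makes space partitioning asymptotically optimal.

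## I. Introduction

Distribution networks are built with redundant lines but operated radially, so that each consumer is fed by one substation along one path. Choosing these paths to minimize resistive losses is the reconfiguration problem [2]. The choice also fixes the load of each substation, and hence affects the cost of operating the transmission network.

Laurentin, Coirault, Moulay, Lesage-Landry and Le Ny [1] proposed to handle large instances through optimal transport (OT). They replace the consumers by a continuous distribution, couple an SDOT problem to an MCF problem, and reconfigure each resulting cell separately. As a proxy for distribution losses they use the geodesic resistance from consumer to substation, and they leave the quality of this choice open. It is not evident that any assignment cost can be correct, because losses are quadratic in the flows and the flows must form a forest. This work identifies the problem to which reconfiguration actually converges, and its exact relation to the model of [1].

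In the worst case, reconfiguration is hard. With one source it is NP-hard [3] and APX-hard [6], and a many-source version is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$ [6]. The known approximation factors are $O(n)$ in general [4] and $O(\sqrt n)$ for one source and equal resistances [6]. On uniform grids fed from a corner, the Min-Min algorithm of [4] achieves $9/8+o(1)$ [5]. We obtain factors arbitrarily close to one on non-uniform random networks with several substations and transmission constraints. The result is an analogue for reconfiguration of the Beardwood–Halton–Hammersley theorem [7] and Karp's algorithm [8] for the travelling salesman problem.

The closest continuum limits concern congested traffic. Baillon and Carlier [10] and Hatchi [11] derive models of the type introduced in [9] from increasingly fine networks. Their flows may split, so the discrete problem is already convex. In a radial network, each consumer contributes only one line, a fact also exploited in [6], and loads that have merged never separate. Both constraints survive in our limit. Branched transport [12] also involves trees, but there they result from a concave cost, whereas here they are imposed against a convex one. Our constructions use randomized rounding in the spirit of [13]. For point substations they use a halving scheme related to Min-Min and to the sequences of de Bruijn and Erdős [14].

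We make three contributions. First, we prove that the joint problem has a convex limit, equal to a supremum of SDOT–MCF values (Theorem 1). Second, we give an asymptotically optimal algorithm (Theorem 2). Third, for point substations we compute the limit explicitly (Theorem 3), which quantifies the error of the heuristic of [1] and shows how to remove it.

Section II states the model. Section III characterizes the limit, and Section IV presents the algorithm. Section V treats point substations, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Let $X=[0,1]^2$, let $\mathcal D\subset(0,\infty)$ be a finite set of demand levels, and put $Y=X\times\mathcal D$. Consumer $v\in\{1,\dots,n\}$ has position $x_v$ and demand $d_v$. The pairs $(x_v,d_v)$ are independent, with a common continuous positive density $\rho$ on $Y$. Write $\bar\rho(x)=\sum_d\rho(x,d)$. The demand distribution $\mu$ has density $\mu(x,d)=d\,\rho(x,d)$, and units are chosen so that $\mu(Y)=1$.

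As in [1], the transmission network is a fixed directed graph $(\mathcal N,\mathcal A)$. It has supplies $s_i$ summing to one, convex arc costs $c_{ij}:\mathbb R\to\mathbb R$, finite flow bounds, and a set $\mathcal S\subset\mathcal N$ of substations. Delivering shares $m\in\mathbb R^{\mathcal S}$ of the demand to the substations costs

$$
H(m)=\min\Big\{\sum_{(i,j)\in\mathcal A}c_{ij}(p_{ij}):\ \sum_jp_{ij}-\sum_jp_{ji}=s_i-m_i\ \ \forall i\in\mathcal N,\ \ \underline p\le p\le\overline p\Big\}.
$$

Here $m_i=0$ for $i\notin\mathcal S$, and $H=+\infty$ when no flow is feasible. The function $H$ is convex and lower semi-continuous, with compact domain.

Substation $i$ occupies a closed disc $B_i$ with centre $z_i$. The discs are disjoint and lie in the interior of $X$. Their radii are positive in Sections III and IV, and zero in Section V. Distribution lines are straight segments, and a line from $v$ to substation $i$ has length $\operatorname{dist}(x_v,B_i)$.

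**Assumption 1.** There are a continuous function $a:X\to(0,\infty)$ and a scale $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon^2/\log n\to\infty$. Almost surely, for some $\delta_n\to0$, some constant $C$ and all large $n$:

(a) each consumer $v$ has a line to every consumer and substation within distance $(1-\delta_n)\varepsilon a(x_v)$;

(b) every line at $v$ has length at most $(1+\delta_n)\varepsilon a(x_v)$, unless $x_v$ is within $\delta_n$ of $\partial X$, in which case the bound is $C\varepsilon$.

**Assumption 2.** Some probability vector $m^\circ$ with positive entries has a neighbourhood, within $\{\sum_i m_i=1\}$, on which $H$ is finite.

Assumption 1 covers random geometric graphs, with $a=1$. It also covers $k$-nearest-neighbour graphs with $\log n\ll k\ll n$, with $\varepsilon=\sqrt{k/n}$ and $a=(\pi\bar\rho)^{-1/2}$. Nearest-neighbour graphs are simulated in [1] with small $k$, but degrees of order $\log n$ are needed for such random graphs to stay connected (see, e.g., [15]). Assumption 2 leaves the transmission network some margin, which is needed because consumers are indivisible.

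A *radial configuration* $F$ joins each consumer $v$ to one parent by an available line, of length $\ell_v$, so that following parents leads to a substation $i_F(v)$. Its loads and its loss are

$$
f_v=\varepsilon\sum_{u\text{ in the subtree of }v}d_u,\qquad L(F)=\frac1{n\varepsilon}\sum_v\ell_vf_v^2 .
$$

This is the Joule loss for demands $d_v/n$ and resistance $n\varepsilon$ per unit length. With this scaling, distribution and transmission costs are of the same order. The *assignment* of $F$ is the probability measure

$$
\gamma_F=\Big(\sum_vd_v\Big)^{-1}\sum_vd_v\,\delta_{(x_v,d_v,i_F(v))}
$$

on $Y\times\mathcal S$. For a measure $\gamma$ on this space, let $m(\gamma)_i=\gamma(Y\times\{i\})$. The joint reconfiguration and transmission problem is

$$
J_n=\min_F\ L(F)+H(m(\gamma_F)).\tag{1}
$$

Convergence of measures is weak convergence. On non-negative measures it is metrized by the bounded-Lipschitz norm $\|\cdot\|$.

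## III. Characterization of the Limit

### A. Admissible Costs and the Limit Theorem

Let $\Pi$ be the set of non-negative measures on $Y\times\mathcal S$ with first marginal $\mu$. For a continuous assignment cost $c$, the relaxed SDOT–MCF problem of [1] is

$$
\mathrm{OT}(c)=\min_{\gamma\in\Pi}\ \int c\,d\gamma+H(m(\gamma)).
$$

A *potential* is a continuous function $U(x,f)$ on $X\times[0,\infty)$, of class $C^1$ for $f>0$, such that

$$
U(x,0)=0,\qquad U(x,f+g)\ge U(x,f)+U(x,g).
$$

We call a continuous cost $c$ *admissible* if there are potentials $U_i$, $i\in\mathcal S$, with $U_i\le0$ on $B_i\times[0,\infty)$ and

$$
c(x,d,i)\le\partial_fU_i(x,f)-\frac{a(x)}d\Big(|\nabla_xU_i(x,f)|-f^2\Big)_+\tag{2}
$$

for all $(x,d)\in Y$ and $f>0$. The admissible costs form a convex set $\mathcal C$. Define the convex, lower semi-continuous functional

$$
\mathcal L(\gamma)=\sup_{c\in\mathcal C}\int c\,d\gamma .
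$$

The following result is proved in Section IV.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely,*

$$
\lim_{n\to\infty}J_n=\min_{\gamma\in\Pi}\big\{\mathcal L(\gamma)+H(m(\gamma))\big\}=\sup_{c\in\mathcal C}\mathrm{OT}(c)<\infty.\tag{3}
$$

*Moreover, every limit point of the assignments of optimal configurations attains the minimum in (3).*

Thus solving the problem of [1] with any admissible cost certifies an asymptotic lower bound on (1), and these bounds leave no gap.

Two families of potentials illustrate (2). The linear potentials $U_i=u_i(x)f$ give $c=u_i-a|\nabla u_i|^2/(4d)$, the Dirichlet-type dual familiar from splittable flows. Nonlinear potentials express the additional fact that merged loads cannot separate. For instance, let $\lambda=\max_Y a/d$, and let $r_i\ge0$ be a $1$-Lipschitz $C^1$ function vanishing on $B_i$. Then $U_i=fr_i^2/\lambda+f^2r_i$ shows that $c=r_i^2/\lambda$ is admissible. Hence the scaled *squared* distance always gives a lower bound, and the limit in (3) is positive when $H\ge0$.

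**Remark 1.** We do not claim that the supremum is attained. Admissible costs may also have ties on sets of positive measure, so Theorem 1 does not assert that the limiting assignment is a partition.

### B. Feeder Relaxation and its Dual

A *feeder* $\tau$ is a finite rooted tree whose vertices are placed in $X$. Each edge $e$ has a demand level $d_e\in\mathcal D$ and an amount $q_e>0$. It is traced toward the root as $x_e(s)=x_e(0)+s\xi_e$ for $0\le s\le q_e$, subject to

$$
|\xi_e|\le a(x_e(s))/d_e.\tag{4}
$$

An edge represents a chain of consumers, each bringing load $\varepsilon d_e$ and at most about $\varepsilon a$ of line. The load $f_e(s)$ is $s$ plus the amounts of all edges below $e$. Set

$$
\mu_\tau=\sum_e\int_0^{q_e}\delta_{(x_e(s),d_e)}\,ds,\qquad L(\tau)=\sum_e|\xi_e|\int_0^{q_e}f_e(s)^2\,ds .
$$

A *design* $\Lambda$ is a finite family of feeders $\tau_k$, rooted in discs $B_{i_k}$, with weights $\omega_k>0$. Put

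$$
\mu_\Lambda=\sum_k\omega_k\mu_{\tau_k},\qquad\gamma_\Lambda=\sum_k\omega_k\,\mu_{\tau_k}\otimes\delta_{i_k},\qquad L(\Lambda)=\sum_k\omega_kL(\tau_k).
$$

The next duality statement is proved in Appendix A.

**Proposition 1.** *For every $\gamma\in\Pi$,*

$$
\mathcal L(\gamma)=\inf\Big\{\liminf_jL(\Lambda_j):\ \gamma_{\Lambda_j}\to\gamma\Big\}.
$$

The infimum is unchanged if we require $\xi_e\ne0$ on all edges. Indeed, a motionless edge can be replaced by two edges going an arbitrarily short way out and back.

**Proposition 2.** *Almost surely, whenever $\gamma_{F_n}\to\gamma$ along a subsequence, we have $\gamma\in\Pi$ and $\liminf L(F_n)\ge\mathcal L(\gamma)$ along it.*

*Proof.* The first claim is the law of large numbers. Call a consumer *exceptional* if it is within $\delta_n$ of $\partial X$. There are at most $\theta_n^2n$ of them, for some positive $\theta_n\to0$.

Scan $F_n$ from the leaves to the roots. Delete the current subtree of a consumer whenever more than a fraction $\theta_n$ of that subtree is exceptional. This deletes at most $\theta_nn$ consumers and increases no load. In each surviving subtree, the exceptional fraction is at most $\theta_n$.

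Turn the line from each survivor $v$ to its parent into an edge of level $d_v$. By Assumption 1(b) and the uniform continuity of $a$, condition (4) holds with amount $(1+o(1))\varepsilon d_v$ for ordinary consumers and $O(\varepsilon)$ for exceptional ones. The load on this edge is then at most $(1+o(1))f_v$, uniformly in $v$.

Each line entering a substation now defines a feeder, to which we give weight $1/(n\varepsilon)$. The resulting designs satisfy $\gamma_{\Lambda_n}\to\gamma$ and $L(\Lambda_n)\le(1+o(1))L(F_n)$. Proposition 1 concludes. ∎

## IV. Asymptotically Optimal Algorithm

We now turn designs into configurations. A design matches the demand only weakly, whereas a configuration must use every consumer exactly once. We serve most consumers by randomly shifted copies of the feeders, and keep a small reserve everywhere to serve the rest.

### A. Grids and Smoothing

We use the following consequence of Bernstein's inequality.

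**(B)** *Let $A_n/\log n\to\infty$. A sum of independent, uniformly bounded, non-negative variables with mean $O(A_n)$ is within $o(A_n)$ of its mean, except with probability at most $n^{-4}$.*

Divide $X$ into square *blocks* of side $h_0=1/\lceil10/(\varepsilon\min a)\rceil$. For large $n$, consumers in equal or adjacent blocks are joined by a line. Subdivide the blocks into *pixels* of side $h$, where $h=o(\varepsilon)$ and $nh^2/\log n\to\infty$. By (B) and the Borel–Cantelli lemma, almost surely and uniformly over pixels $Q$,

$$
\#\{v:x_v\in Q,\ d_v=d\}=n\int_Q\rho(x,d)\,dx+o(nh^2).\tag{5}
$$

**Lemma 1.** *For each $\eta\in(0,1/4)$ there are a smooth diffeomorphism $\Phi$ of the plane and a smooth, compactly supported probability density $\chi$ with the following properties. For $y\in\operatorname{supp}\chi$, $x\in X$ and $\Phi_y=\Phi+y$:*

*(i) $\Phi_y(X)\subset X$, $\Phi_y(B_i)\subset B_i$ and $|\Phi_y(x)-x|\le\eta$;*

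*(ii) $\operatorname{Lip}(\Phi)\le1+\eta$ and $\operatorname{Lip}(\Phi)\,a(x)\le(1+\eta/2)\,a(\Phi_y(x))$;*

*(iii) $R\mu\le(1+\eta^2)\mu$ on $Y$, where $R\nu(x,d)=\int\chi(x-\Phi(x'))\,\nu(dx',\{d\})$.*

*Proof.* Let $z_0$ be the centre of $X$. Take a smooth, compactly supported vector field $Z$ equal to $z_i-x$ near $B_i$ and to $z_0-x$ near $\partial X$. For small $t>0$, the map $\Phi=\mathrm{id}+tZ$ sends $X$ and each $B_i$ into their interiors. It tends to the identity in $C^1$ as $t\to0$. Choose $t$ small, and then $\chi$ with sufficiently small support around the origin. All three properties follow, since $a$ and the density of $\mu$ are uniformly continuous and bounded away from zero. ∎

Since $\chi$ is smooth, weak convergence $\nu\to\mu$ implies uniform convergence $R\nu\to R\mu$. Hence every design with $\mu_\Lambda$ close enough to $\mu$ satisfies

$$
R\mu_\Lambda\le(1+2\eta^2)\mu,\qquad\mu_\Lambda(Y)\ge1-\eta^2.\tag{6}
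$$

### B. Rounding a Design

Fix any substation $i_0$. A *comb* consists of a row of blocks and a vertical run of blocks joining that row to a block contained in $B_{i_0}$. For large $n$, at least a fixed positive fraction of the columns contain such a block. Below, $\sigma>0$ is a small constant depending only on the data of Section II.

**Algorithm 1.** *Input:* the consumers, $\eta\in(0,1/4)$, and a design $\Lambda$ satisfying (6) with all $\xi_e\neq0$.

1. Make $\lfloor\frac{1-\eta}{1+\eta}\omega_kn\varepsilon\rfloor$ copies of each feeder $\tau_k$. For each copy, draw $y$ independently from $\chi$.
2. On each edge $e$ of a copy, mark $N_e=\lceil(1+\eta)q_e/(\varepsilon d_e)\rceil$ *slots*, at the points $\Phi_y(x_e(jq_e/N_e))$ for $0\le j<N_e$.
3. Fill each slot with a distinct consumer of demand $d_e$ from the same pixel. Report failure if this is impossible.
4. Join each slot to the next slot toward the root, and the last slots to the substation.
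5. Give each row $k_0=\lfloor\sigma\eta nh_0^2\rfloor$ combs, with the vertical runs spread evenly over the eligible columns. Place one unused consumer in each block of each comb, and connect these consumers along the comb to $i_0$.
6. In each block, attach the remaining consumers as evenly as possible to the $k_0$ consumers placed there by the combs of its row.

The following guarantee is proved in Appendix B.

**Proposition 3.** *There is a constant $C$, independent of $\eta$ and $\Lambda$, for which the following holds almost surely. For every valid input $(\eta,\Lambda)$ and all large $n$, Algorithm 1 returns, with probability at least $1-1/n$, a radial configuration $F$ with*

$$
L(F)\le(1+\eta)^2L(\Lambda)+C\eta,\qquad\|\gamma_F-\gamma_\Lambda\|\le C\eta.
$$

*Steps 5 and 6 alone, with $\eta=1$, connect all consumers to $i_0$ with loss at most $C$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $\zeta>0$ there are $\eta$ and $\Lambda$, independent of $n$ and of the sample, with the following property. Almost surely, for all large $n$, Algorithm 1 uses $O(n)$ operations and, with probability at least $1-1/n$, returns a configuration whose cost in (1) is at most $J_n+\zeta$.*

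When $H\ge0$ the limit (3) is positive, so the approximation factor can be made arbitrarily close to one. The design is a finite object fixed once for all $n$. We give no bound on its size in terms of $\zeta$.

*Proof of Theorems 1 and 2.* Let $J^*$ be the minimum in (3). It is attained at some $\gamma^*$, because $\Pi$ is compact and the objective is lower semi-continuous.

Proposition 2 and the last claim of Proposition 3 give $\mathcal L(\mu\otimes\delta_i)<\infty$ for every $i$. By convexity, the objective is finite at $\gamma^\circ=\sum_im_i^\circ\,\mu\otimes\delta_i$. Hence $J^*<\infty$. Proposition 2, compactness and the lower semi-continuity of $H$ give $\liminf J_n\ge J^*$.

For the reverse inequality, let $\gamma=(1-t)\gamma^*+t\gamma^\circ$, with $t>0$ so small that its objective value is at most $J^*+\zeta/4$. By Assumption 2 and convexity, $H$ is finite near $m(\gamma)$ within $\{\sum_im_i=1\}$, and hence continuous there.

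Choose $\eta$ small. Proposition 1 then provides a design satisfying (6), with all $\xi_e\ne0$, $\|\gamma_\Lambda-\gamma\|\le\eta$ and $L(\Lambda)\le\mathcal L(\gamma)+\eta$. By Proposition 3, Algorithm 1 returns a configuration of cost at most $J^*+\zeta/2$. This proves $J_n\to J^*$ and the cost bound of Theorem 2. The claim about limit points follows from Proposition 2.

There are $O(n)$ pixels and slots, so bucketing the consumers by pixel gives the running time.

Finally, the set $\{\gamma\in\Pi:H(m(\gamma))<\infty\}$ is compact and convex. On it, $\int c\,d\gamma+H(m(\gamma))$ is convex and lower semi-continuous in $\gamma$, and affine and continuous in $c$. Sion's minimax theorem [16] gives the second equality in (3). ∎

## V. Point Substations and the Partitioning Heuristic

### A. The Limit in Closed Form

Now let $B_i=\{z_i\}$, as in [1]. Losses then grow logarithmically because of congestion near the substations. To keep the two costs comparable, we consider

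$$
J_n'=\min_F\ \frac{L(F)}{\ln(1/\varepsilon)}+H(m(\gamma_F)).
$$

Let $w_i=a(z_i)\bar\rho(z_i)$, the rescaled length of line that can be in service per unit area near $z_i$. Define

$$
E(m)=\kappa\sum_{i\in\mathcal S}\frac{m_i^2}{w_i},\qquad\kappa=\frac1{4\pi(\ln2)^2}.
$$

For $\psi\in\mathbb R^{\mathcal S}$, the Laguerre cells of the Euclidean distance are

$$
\mathrm{Lag}_i(\psi)=\{x\in X:|x-z_i|-\psi_i\le|x-z_j|-\psi_j\ \ \forall j\in\mathcal S\}.
$$

**Theorem 3.** *Under Assumptions 1 and 2, each of the following holds almost surely.*

*(a) Whenever $m(\gamma_{F_n})\to m$ along a subsequence, $\liminf L(F_n)/\ln(1/\varepsilon)\ge E(m)$ along it.*

*(b) Fix $\psi$ whose cells have demands $m_i>0$. There are configurations $F_n$ that serve every consumer from the substation of its cell and satisfy $L(F_n)/\ln(1/\varepsilon)\to E(m)$.*

*(c) $\displaystyle\lim_nJ_n'=\min_{m\ge0}\{E(m)+H(m)\}$.*

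*Proof.* Parts (a) and (b) are proved in Appendices C and D. The lower bound in (c) follows from (a) by compactness.

For the upper bound, let $m^*$ be a minimizer and put $m=(1-t)m^*+tm^\circ$. Every positive probability vector is the vector of cell demands for some $\psi$ [17]. Apply (b), use the continuity of $H$ at $m$, and let $t\to0$ along a sequence. ∎

Spreading the load evenly over all lines at each distance from $z_i$ would give the constant $1/(2\pi)$ in place of $\kappa$. The ratio $1/(2\ln^22)\approx1.041$ is the exact price of not being able to split loads.

### B. Quality of the Geodesic Heuristic

**Corollary 1.** *Suppose that transmission is free and uncongested, that is, $H=0$ on all probability vectors. Let $v_i$ be the demand of the Voronoi cell of $z_i$. Assign the consumers by the SDOT–MCF problem with geodesic cost, as in [1]. Almost surely, every radial configuration with this assignment has loss at least*

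$$
\Big(\sum_iw_i\Big)\Big(\sum_i\frac{v_i^2}{w_i}\Big)-o(1)
$$

*times the optimum. The limiting factor exceeds one unless $v$ is proportional to $w$. It can be arbitrarily close to $|\mathcal S|$, even when $\rho$ and $a$ are constant.*

*Proof.* Each consumer is assigned to a substation that is nearest in the graph. Graph distances converge uniformly to Euclidean distances: follow a segment in steps of length $\varepsilon\min a/2$, and move each step to a consumer in the same pixel. Hence the substation loads tend to $v$.

By Theorem 3(a), the normalized loss is at least $E(v)-o(1)$. By Theorem 3(c), the normalized optimum tends to $\kappa/\sum_iw_i$. The equality case is that of the Cauchy–Schwarz inequality.

For constant $\rho$ and $a$, the factor is $|\mathcal S|\sum_iv_i^2$. Put $z_1=(2t,2t)$, and place the other substations on the diagonal between the origin and $(t,t)$. Then $v_1\to1$ as $t\to0$. ∎

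The partitioning strategy of [1] is nevertheless sound once the cell demands are corrected. The limit in Theorem 3(c) is an ordinary MCF problem: join each substation $i$ to a common sink of unit demand by a one-way arc of cost $\kappa p^2/w_i$. Solve this problem, move the resulting loads slightly toward $m^\circ$, and compute the Laguerre cells with these demands. By Theorem 3(b), reconfiguring the cells independently then comes arbitrarily close to the joint optimum as $n\to\infty$.

## VI. Conclusion

On large random geometric networks, joint reconfiguration and transmission optimization has a convex limit. This limit is a supremum of SDOT–MCF values, and rounding a fixed design approaches it in linear time. For point substations, Laguerre partitions are asymptotically optimal once their demands account for a quadratic congestion cost at each substation.

The results concern the quadratic loss model, a fixed number of substations, and degrees growing faster than $\log n$. They are asymptotic, and for point substations the leading term dominates only by a logarithm. Rates of convergence and networks of bounded degree remain open.

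## Appendix

### A. Proof of Proposition 1

Let $\tilde{\mathcal L}(\gamma)$ denote the infimum in the statement. Inequality (2) is equivalent to

$$
c(x,d,i)\le\partial_fU_i+\xi\cdot\nabla_xU_i+|\xi|f^2\qquad\text{for all }|\xi|\le a(x)/d.\tag{7}
$$

*Weak duality.* Let $c\in\mathcal C$, and let $\tau$ be rooted in $B_i$. Integrating (7) along the edges gives

$$
\int c(\cdot,i)\,d\mu_\tau-L(\tau)\le\sum_e\Big[U_i\big(x_e(q_e),f_e(q_e)\big)-U_i\big(x_e(0),f_e(0)\big)\Big].
$$

Group the terms on the right by vertex. At a vertex other than the root, the outgoing load is the sum of the incoming loads, so superadditivity makes the contribution non-positive. At the root it is non-positive because $U_i\le0$ there. Thus $\int c\,d\gamma_\Lambda\le L(\Lambda)$ for every design, and $\mathcal L\le\tilde{\mathcal L}$.

*Separation.* Fix a real number $l<\tilde{\mathcal L}(\gamma)$. The pairs $(\gamma_\Lambda,l')$ with $l'\ge L(\Lambda)$ form a convex cone whose weak-$*$ closure does not contain $(\gamma,l)$. The Hahn–Banach theorem gives a continuous $c_0$ and a number $b$ such that $\int c_0\,d\gamma_\Lambda\le bl'$ on the cone and $\int c_0\,d\gamma>bl$.

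Letting $l'\to\infty$ shows that $b\ge0$. Since $l'\ge0$, we may increase $b$ slightly, and then rescale so that $b=1$. Therefore $\int c_0\,d\gamma>l$, and

$$
\int c_0(\cdot,i)\,d\mu_\tau\le L(\tau)\quad\text{for every feeder }\tau\text{ rooted in }B_i.\tag{8}
$$

*A non-smooth potential.* Put $P_i(x,0)=0$ and, for $f>0$,

$$
P_i(x,f)=\sup\Big\{\int c_0(\cdot,i)\,d\mu_\tau-L(\tau):\ \tau\text{ rooted at }x,\ \mu_\tau(Y)=f\Big\}.
$$

We have $|P_i|\le\|c_0\|_\infty f$, the lower bound coming from a single motionless edge. Joining two feeders at their roots shows that $P_i$ is superadditive in $f$. By (8), $P_i\le0$ on $B_i$.

The function $P_i$ is Borel. Indeed, feeders with a given shape and given levels form a $\sigma$-compact set on which the root, the mass and the objective are continuous. So each set $\{P_i>t\}$ is $\sigma$-compact.

Appending an edge at the root gives

$$
P_i(x+s\xi,f+s)\ge P_i(x,f)+\int_0^s\big[c_0(x+t\xi,d,i)-|\xi|(f+t)^2\big]\,dt,\tag{9}
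$$

whenever that edge lies in $X$ and satisfies (4).

*Regularization.* Take $\eta$, $\Phi$ and $\chi$ as in Lemma 1. Let $y$ have density $\chi$, and let $\beta$ be independent of $y$ with a smooth density supported in $[1+\eta,1+2\eta]$. Define

$$
U_i(x,f)=\frac{\mathbb E\big[\beta^{-1}P_i(\Phi_y(x),\beta f)\big]}{(1+2\eta)^2},\qquad c(x,d,i)=\frac{\mathbb E\,c_0(\Phi_y(x),d,i)}{(1+2\eta)^2}.
$$

Changing variables to $(\Phi_y(x),\beta f)$ shows that $U_i$ is smooth for $f>0$. It is superadditive, is $O(f)$, and is non-positive on $B_i$ by Lemma 1(i).

Let $x$ be interior to $X$ and let $|\xi|\le a(x)/d$. Consider the edge of level $d$ and amount $\beta s$ from $\Phi_y(x)$ to $\Phi_y(x+s\xi)$. By Lemma 1(ii), its speed is at most $|\xi|$, and also at most $\frac{1+\eta/2}{1+\eta}\,a(\Phi_y(x))/d$. It therefore satisfies (4) for small $s$, uniformly in $y$ and $\beta$.

Apply (9) to this edge with initial load $\beta f$. Divide by $\beta s(1+2\eta)^2$, take expectations, and let $s\to0$. Since $\beta\le1+2\eta$, this yields (7), which extends to $\partial X$ by continuity. Hence $c\in\mathcal C$.

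As $\eta\to0$, $c$ tends uniformly to $c_0$. Thus $\mathcal L(\gamma)>l$, and $\mathcal L\ge\tilde{\mathcal L}$. ∎

### B. Proof of Proposition 3

We work on the event where Assumption 1 and (5) hold. Terms $o(\cdot)$ may depend on $\eta$ and $\Lambda$, while constants $C$ do not.

*The slots can be filled.* By Riemann summation along the edges, the expected number of slots of level $d$ in a pixel $Q$ is

$$
\frac{(1-\eta)n}{d}\int_QR\mu_\Lambda(x,d)\,dx+o(nh^2).
$$

Since $\xi_e\ne0$ and $h=o(\varepsilon)$, each edge of a copy has at most one slot per pixel for large $n$. The copies are independent. By (B), with probability at least $1-1/n$, all slot counts are within $o(nh^2)$ of their means.

Put $g=\mu-R\mu_\Lambda$. By (5), the number of consumers of level $d$ in $Q$ minus the number of slots of that level in $Q$ is

$$
\frac nd\int_Q\big(\eta\mu+(1-\eta)g\big)\,dx+o(nh^2).
$$

By (6), $-2\eta^2\mu\le g\le\mu$. The integrand is therefore at least $\eta\mu/2$, and Step 3 succeeds.

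By Lemma 1(i), $R$ preserves mass on $Y$, so (6) also gives $\int_Yg\le\eta^2$. Hence $\int_Y|g|\le5\eta^2$ and $\int_Yg^2\le C\eta^2$. Write $b_Knh_0^2$ for the number of unused consumers in block $K$. Using Jensen's inequality on each block, we obtain for large $n$

$$
b_K\ge\eta/C,\qquad h_0^2\sum_Kb_K^2\le C\eta^2.\tag{10}
$$

*The copies.* By (4) and Lemma 1(ii), a slot at $x$ is within $\frac{1+\eta/2}{1+\eta}\varepsilon a(x)$ of the next slot, or of its substation if it is last. Filling the slots changes distances by $o(\varepsilon)$, so the lines of Step 4 exist.

The line leaving slot $j$ of edge $e$ has length at most $(1+\eta)|\xi_e|q_e/N_e+o(\varepsilon)$. Its load is $(1+\eta)f_e(jq_e/N_e)+o(1)$. A copy of $\tau_k$ therefore has $\sum\ell_vf_v^2\le(1+\eta)^3L(\tau_k)+o(1)$. All copies together contribute at most $(1+\eta)^2L(\Lambda)+o(1)$ to $L(F)$.

Up to an error $o(1)$, their contribution to $\gamma_F$ is $(1-\eta)\gamma_\Lambda$ with positions moved by at most $\eta$. The remaining consumers have mass at most $2\eta+o(1)$. Hence $\|\gamma_F-\gamma_\Lambda\|\le C\eta$.

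*The combs.* Each block belongs to at most $Ck_0$ combs. By (10), Step 5 is possible if $\sigma$ is small enough. A comb of a given row ends up with at most

$$
\frac2{h_0}+\sum_{K\in\text{row}}\Big(1+\frac{b_Knh_0^2}{k_0}\Big)\le\frac C\eta\sum_{K\in\text{row}}b_K
$$

consumers. Its paths to the substation have length at most $C$. If its total load is $f$, then $\sum\ell_vf_v^2\le f\sum\ell_vf_v\le Cf^2$. By Cauchy–Schwarz and (10), the combs contribute at most

$$
\frac{Ck_0}{n\varepsilon}\,\frac{\varepsilon^2}{\eta^2h_0}\sum_Kb_K^2\le\frac C\eta\,h_0^2\sum_Kb_K^2\le C\eta
$$

to $L(F)$. If Steps 1–4 are skipped, (10) holds with $\eta=1$, which gives the last claim. ∎

### C. Proof of Theorem 3(a)

We use an explicit superadditive potential. Let $\alpha=2/\ln2$ and

$$
G(s)=s^2+\tfrac32s-2-\alpha s\ln s .
$$

Elementary calculus gives

$$
G'(s)\ge\tfrac32-\alpha\ln\tfrac\alpha2>0,\qquad G(1)>0,\qquad G(s)-s^2\le\alpha e^{3/(2\alpha)-1}-2<0,
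$$

as well as $sG'(s)-G(s)=s^2+2-\alpha s$.

The binary entropy in bits satisfies $h_2(p)\le(4p(1-p))^{1/\ln4}\le2\sqrt{p(1-p)}$, the first inequality being from [18]. Hence

$$
G(s+t)-G(s)-G(t)=2st+2-2(s+t)\,h_2\Big(\frac s{s+t}\Big)\ge2\big(\sqrt{st}-1\big)^2\ge0 .
$$

Since $G$ is increasing, its positive part $G_+$ is also superadditive. Moreover $G_+(s)\le s^2$.

Fix $i$ with $m_i>0$, a number $b>0$, and a small radius $r_0$. For $\varepsilon\le r\le r_0$, set

$$
U(r,f)=\alpha bf\ln\frac r\varepsilon+\frac{b^2}r\,G_+\Big(\frac{fr}b\Big).
$$

Extend $U$ by $(r/\varepsilon)U(\varepsilon,f)$ for $r<\varepsilon$, and by $U(r_0,f)$ for $r>r_0$. Then $U$ is non-negative, superadditive in $f$, Lipschitz in $r$, and zero at $r=0$. We claim that for almost every $r$,

$$
0\le\partial_rU\le f^2+\lambda(r),\qquad\lambda(r)=\frac{2b^2}{r^2}\,\mathbf 1_{[\varepsilon,r_0]}(r).\tag{11}
$$

For $r<\varepsilon$ this follows from $G_+(s)\le s^2$. For $\varepsilon<r<r_0$, put $s=fr/b$. Where $G(s)>0$, we have $\partial_rU=(b/r)^2(s^2+2)=f^2+\lambda$. Where $G(s)<0$, we have $s<1$ and $\partial_rU=(b/r)^2\alpha s$, and $\alpha s\le3s\le s^2+2$. This proves (11).

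Let $r_v=|x_v-z_i|$, and let $V_i$ be the set of consumers served by $i$. Integrate (11) along the line from each $v\in V_i$ to its parent, and sum over $v$. Superadditivity at each consumer gives

$$
\sum_{v\in V_i}U(r_v,\varepsilon d_v)\le\sum_{v\in V_i}\ell_vf_v^2+\sum_{v\in V_i}\int_{\text{line of }v}\lambda .
$$

Keeping only the terms with $r_v\ge r_0$, the left side is at least $n\varepsilon\,\alpha b\,(m_i-Cr_0^2-o(1))\ln(r_0/\varepsilon)$.

Only consumers with $r_v\le r_0+C\varepsilon$ contribute to the last sum. Each contributes at most $(1+o(1))\varepsilon a(x_v)\cdot2b^2/\max(\varepsilon,r_v-C\varepsilon)^2$. By (5), that sum is at most $n\varepsilon\,4\pi b^2(\hat w+o(1))\ln(1/\varepsilon)$, where $\hat w$ is the maximum of $a\bar\rho$ within distance $r_0$ of $z_i$.

Letting $n\to\infty$ and then $r_0\to0$,

$$
\liminf\frac{\sum_{v\in V_i}\ell_vf_v^2}{n\varepsilon\ln(1/\varepsilon)}\ge\alpha bm_i-4\pi w_ib^2 .
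$$

For $b=\alpha m_i/(8\pi w_i)$, the right side equals $\kappa m_i^2/w_i$. Summing over $i$ proves the claim. ∎

### D. Proof of Theorem 3(b)

By part (a), it suffices to prove the upper bound, one cell at a time. Fix a cell $\Omega=\mathrm{Lag}_i(\psi)$ of demand $m$, and use polar coordinates centred at $z_i$. Put $a_0=a(z_i)$, $\rho_0=\bar\rho(z_i)$ and $w=a_0\rho_0$.

We choose small constants in the order $\eta$, $r_0$, $\sigma_1$, $\sigma_2$, $r_1$, and then let $n\to\infty$. Constants $C$ may depend on the parameters chosen earlier, but never on $r_1$ or $n$.

*Shape of the cell.* For $j\ne i$, put $b=z_j-z_i$ and $\delta=\psi_j-\psi_i$. Then $|\delta|<|b|$, since otherwise one of the two cells would lie in a ray. For a unit vector $e$, the inequality $r+\delta\le|re-b|$ is then equivalent to $2r(\delta+e\cdot b)\le|b|^2-\delta^2$. The sides of $X$ give constraints of the same form. Hence $\Omega=\{r\le\varrho(\theta)\}$ for a positive Lipschitz function $\varrho$.

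The demand of $\Omega$ per unit angle is continuous and positive. So there is an increasing bi-Lipschitz map $\Theta$, with $\Theta(\theta+2\pi)=\Theta(\theta)+2\pi$, such that the sector between $\Theta(\theta)$ and $\Theta(\theta')$ has demand $m(\theta'-\theta)/(2\pi)$.

Choose $r_0$ so that the disc of radius $4r_0$ lies in $\Omega$, with $a\ge(1-\eta)a_0$ and $\bar\rho\ge(1-\eta)\rho_0$ on it. The *spoke* $\theta$ is the curve whose polar angle is $\theta$ for $r\le2r_0$, is $\Theta(\theta)$ for $r\ge3r_0$, and is linear in $r$ in between. The spokes are the images of the rays under a bi-Lipschitz map.

For an arc $I$, let $W_I$ be the part of $\Omega$ covered by the spokes $\theta\in I$. Its part within radius $3r_0$ has area $O(r_0^2|I|)$, with a constant depending only on $\Theta$. Thus, for $r_0$ small,

$$
\mu(W_I\times\mathcal D)\le(1+\eta/4)\,m\,|I|/(2\pi).\tag{12}
$$

*Cascades.* Put $\varepsilon_0=\eta a_0\varepsilon$ and $\Delta=(1-6\eta)a_0\varepsilon$. Define the integer $K$ by $r_1\le2^K\varepsilon_0<2r_1$. A *cascade* is a binary tree determined by independent uniform variables $t\in[1,2]$ and $\theta\in[0,2\pi)$, as follows.

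- Level $0$ is one branch, on the spoke $\theta$, covering the radii $\varepsilon_0\le r<t\varepsilon_0$.
- For $1\le k\le K$, level $k$ has $2^k$ branches, on the spokes $\theta+\sum_{j=1}^k\pm2^{-j}$. They cover the radii $2^{k-1}t\varepsilon_0\le r<2^kt\varepsilon_0$. Dropping the last sign gives the parent branch.
- The branches of level $K$, called *leaves*, are prolonged to radial distance $\sigma_1\varepsilon$ from $\partial\Omega$.

Let $N(r)$ be the number of branches at radius $r$. Write $r=2^ju\varepsilon_0$ with $0\le j<K$ and $1\le u<2$. Then $N(r)=2^{j+1}$ if $t\le u$, and $N(r)=2^j$ otherwise. Integrating over $t$ gives

$$
\mathbb E\,N(r)=\frac r{\varepsilon_0},\qquad\mathbb E\,\frac1{t^2N(r)}=\frac{\varepsilon_0}{2r}\qquad(\varepsilon_0\le r<2^K\varepsilon_0).\tag{13}
$$

For larger $r$, we have $N(r)\le2^K\le r/\varepsilon_0$.

Let $\Delta(r)$ equal $\Delta$ for $r\le r_0$ and $\sigma_1\varepsilon$ for $r>r_0$. Place slots on all branches at the radii where $\int_0^rds/\Delta(s)$ equals, modulo one, an independent uniform phase. Join each slot to its ancestor at the preceding radius, and join the first slots to the substation.

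A point of level $k<K$ is within $2\varepsilon_0$ of every descendant spoke at the same radius. So the links ending within radius $r_0$ have length at most $\Delta+2\varepsilon_0=(1-4\eta)a_0\varepsilon$. The other links have length at most $C\sigma_1\varepsilon$. For small $\sigma_1$, all links remain available lines when the slots are moved within their pixels.

*Filling the slots.* Draw

$$
M=\lfloor(1-2\eta)\,2\pi n\rho_0\varepsilon_0\Delta\rfloor
$$

independent cascades. By (13), the expected number of slots per unit area is at most $M/(2\pi\varepsilon_0\Delta)\le(1-2\eta)n\rho_0$ within radius $r_0$. Outside this radius it is at most $CM2^K/\varepsilon\le Cnr_1$, which is below $n\min\bar\rho/2$ for small $r_1$.

The slots of one cascade are separated from each other, and from $\partial\Omega$, by at least $\varepsilon/C$. So each cascade has at most one slot per pixel, and these pixels lie inside $\Omega$. By (B) and (5), with probability $1-o(1)$ all slots can be filled by distinct consumers from their own pixels.

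*Attaching the other consumers.* Cut the circle into equal arcs $I$ of length between $\sigma_2\varepsilon$ and $2\sigma_2\varepsilon$. By (12) and (B), almost surely each $W_I$ contains a total load $\varepsilon\sum d_v$ of at most $(1+\eta/4+o(1))\,n\varepsilon m|I|/(2\pi)$.

Give each leaf the weight $1/t$ of its cascade, and note that $\mathbb E(1/t)=\ln2$. A cascade has boundedly many leaves with spoke in $I$. By (B), with probability $1-o(1)$, these leaves have total weight $(1+o(1))M2^K(\ln2)|I|/(2\pi)$ for every $I$.

Share the unused consumers of $W_I$ among these leaves, so that the loads are proportional to the weights up to $O(\varepsilon)$. Attach each consumer to the nearest slot on the path from the end of its leaf to the substation. Within radius $r_0$, that slot is at distance at most $\Delta+3\varepsilon_0+C\sigma_2\varepsilon\le(1-2\eta)a_0\varepsilon$. Outside this radius, it is at distance at most $C(\sigma_1+\sigma_2)\varepsilon$, because the spokes and $\varrho$ are Lipschitz. These constants $C$ do not depend on $\sigma_1$ or $\sigma_2$, so the lines exist when both are small. We have obtained a radial configuration on exactly the consumers of $\Omega$.

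*The loss.* Put $\phi=n\varepsilon m/(M\ln2)$. A leaf receives load at most $(1+\eta/4+o(1))\phi/(t2^K)$. The consumers in the slots on its path add at most $C$. Since $\phi/2^K\ge1/(Cr_1)$, the sum is at most $(1+\eta)\phi/(t2^K)$ for small $r_1$.

A slot of level $k$ lies on the paths of $2^{K-k}$ leaves. Hence the line leaving a slot at radius $r<2^K\varepsilon_0$ carries load at most $(1+\eta)\phi/(tN(r))$, and its length is at most $a_0\varepsilon$. These bounds define a non-negative random variable dominating the loss of such lines whenever the construction succeeds. By (13), its mean is

$$
\frac M{n\varepsilon}\,\frac{a_0\varepsilon}\Delta\,(1+\eta)^2\phi^2\int_{\varepsilon_0}^{2^K\varepsilon_0}\frac{\varepsilon_0}{2r}\,dr=\big(1+O(\eta)+o(1)\big)\frac{m^2}{4\pi w(\ln2)^2}\,\ln\frac1\varepsilon,
$$

with an absolute constant in $O(\eta)$.

Every other line has length $O(\varepsilon)$ and a load bounded independently of $n$. There are at most $n$ such lines, so they contribute $O(1)$ to the loss. The construction succeeds with probability $1-o(1)$. Therefore some successful outcome has loss at most $(1+O(\eta)+o(1))\,\kappa m^2w^{-1}\ln(1/\varepsilon)$. A diagonal argument as $\eta\to0$ completes the proof. ∎

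## References

[1] T. Laurentin, P. Coirault, E. Moulay, A. Lesage-Landry, and J. Le Ny, "Distributed combined space partitioning and network flow optimization: an optimal transport approach," arXiv:2509.00279, 2025.

[2] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Delivery*, vol. 4, 1989.

[3] A. Khodabakhsh, G. Yang, S. Basu, E. Nikolova, M. C. Caramanis, T. Lianeas, and E. Pountourakis, "A submodular approach for electricity distribution network reconfiguration," arXiv:1711.03517, 2017.

[4] S. Gupta, A. Khodabakhsh, H. Mortagy, and E. Nikolova, "Electrical flows over spanning trees," *Math. Program.*, 2022; arXiv:1909.04759.

[5] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto, "Loss minimization for electrical flows over spanning trees on grids," arXiv:2412.14583, 2024.

[6] C. Wallisch, A. Benigni, C. Hartmann, and L. Kellerhals, "Approximability of electrical distribution network reconfiguration for general graphs," arXiv:2607.07600, 2026.

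[7] J. Beardwood, J. H. Halton, and J. M. Hammersley, "The shortest path through many points," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[8] R. M. Karp, "Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane," *Math. Oper. Res.*, vol. 2, 1977.

[9] G. Carlier, C. Jimenez, and F. Santambrogio, "Optimal transportation with traffic congestion and Wardrop equilibria," *SIAM J. Control Optim.*, vol. 47, 2008.

[10] J.-B. Baillon and G. Carlier, "From discrete to continuous Wardrop equilibria," *Netw. Heterog. Media*, vol. 7, 2012.

[11] R. Hatchi, "Wardrop equilibria: rigorous derivation of continuous limits from general networks models," arXiv:1506.08960, 2015.

[12] M. Bernot, V. Caselles, and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*. Springer, 2009.

[13] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

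[14] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, 1949.

[15] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[17] D. Geiß, R. Klein, R. Penninger, and G. Rote, "Optimally solving a transportation problem using Voronoi diagrams," *Comput. Geom.*, vol. 46, 2013.

[18] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, 2001.
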